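\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\sU}{\mathsf U}
\newcommand{\Clin}{C_{\mathrm{lin}}}
\newcommand{\Lts}{\Lambda_{\mathrm{ts}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{When Do Linear Codes Achieve Secrecy Capacity?
A Dichotomy for Discrete Binary-Input Symmetric Wiretap and Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
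\maketitle

\begin{abstract}
Nested linear codes achieve the secrecy capacity of every degraded pair of
binary-input symmetric channels. The known schemes for general pairs add a
nonlinear stage, channel prefixing or shaping. We prove that such a stage cannot
be avoided. For binary-input symmetric channels $W_1,W_2$ with finite output
alphabets, linear codes achieve the secrecy capacity $C_s$ if and only if
$C_s=\max\{0,C(W_1)-C(W_2)\}$. Otherwise their rates are bounded away from $C_s$,
for any decoder and even under weak secrecy. The encoding map need not be linear:
the converse applies whenever the transmitted word is close in entropy to uniform
on a coset of a linear code, and it tolerates a secret key of small rate. For the
broadcast channel with confidential messages over the same class of channels, we
show that linear codes attain the maximum of a weighted sum of the rates if and
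only if time sharing does.
\end{abstract}

\begin{IEEEkeywords}
Linear codes, coset coding, channel prefixing, secrecy capacity, isoperimetry.
\end{IEEEkeywords}

\section{Introduction}

In Wyner's wiretap channel \cite{wyner}, a word $X^N$ reaches Receiver~1 as $Y^N$
through a memoryless channel $W_1$, and reaches Receiver~2 as $Z^N$ through a
memoryless channel $W_2$. The first receiver has to recover a message that stays
hidden from the second. Unless stated otherwise, both channels in this paper have
binary inputs and finite output alphabets, and both are symmetric. Their
capacities are $c_1$ and $c_2$. Neither channel is assumed to be degraded with
respect to the other. Entropies are in bits, and $x^+=\max\{x,0\}$.

Since our main results are converses, we use a generous notion of a coding scheme.

\begin{definition}\label{def:scheme}
A \emph{scheme} of length $N$ has a uniform message $M$, discrete public
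randomness $\Omega$ known to all parties, and a key $K$ known to the transmitter
and Receiver~1. The pair $(\Omega,K)$ is independent of $M$. A stochastic encoder
produces $X^N$ from $(M,\Omega,K)$. A sequence of schemes \emph{achieves rate} $R$
if $H(M)/N\to R$, the average error probability of Receiver~1 tends to zero, and
$I(M;Z^N|\Omega)=o(N)$.
\end{definition}

The last condition is weak secrecy. Strong secrecy asks for $o(1)$ in place of
$o(N)$. Without a key, the largest rate is the same under both conditions.

\begin{theorem}[Csisz\'ar and K\"orner \cite{ck}]\label{thm:ck}
The secrecy capacity is $C_s=\max[I(V;Y)-I(V;Z)]$, where the maximum is over all
Markov chains $V\to X\to (Y,Z)$.
\end{theorem}

Taking $V$ constant, or $V=X$ uniform, gives $C_s\ge(c_1-c_2)^+$. For degraded
pairs this is an equality, and linear codes attain it. Examples are the polar
schemes of Mahdavifar and Vardy \cite{mv} and of \c{S}a\c{s}o\u{g}lu and Vardy
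\cite{sv}, and the modular schemes that place a hash function or an extractor in
front of a linear error-correcting code \cite{btv,tv,wb}.

Gulcu and Barg \cite{gb} gave a polar scheme for the general case; see also
\cite{srr,cb,wu16}. Their encoder imitates the maximizer in
Theorem~\ref{thm:ck}. It shapes a word to the law of $V$ and then passes it through
an artificial channel $V\to X$. Both steps are nonlinear, and one would like to
know whether a better linear code could do without them.

The single-letter formula does not answer this question. Ozel and Ulukus \cite{ou}
studied when its maximizer needs a prefix channel or a nonuniform input. But a
linear code is itself a prefix channel acting on a block, and it can exceed
$(c_1-c_2)^+$ already at length two (Remark~\ref{rem:two}). Long codes might
conceivably recover all of $C_s$. A related question was raised by Sutter, Renes
and Renner \cite{srr}, who asked how much their polar protocol achieves when run
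without the optimal auxiliary variables. Limitations of linear codes are known for
asymmetric channels \cite{ahlswede}, for lossy compression (see \cite{wu26}), for
graceful degradation \cite{rp}, and against an eavesdropper who chooses the
positions that she reads \cite{ruz}. We know of no earlier result that separates
them from the secrecy capacity of a pair of memoryless symmetric channels.

The following quantity measures how far a scheme is from using a linear codebook
and no key.

\begin{definition}\label{def:defect}
The \emph{defect} of a scheme is
\begin{equation}\label{eq:defect}
\inf_A\big\{H(K,A|\Omega)+\big[\E\dim A-H(X^N|\Omega,K,A)\big]\big\}.
\end{equation}
The infimum is over random affine subspaces $A\subseteq\F_2^N$ that contain $X^N$.
They may depend on the variables of the encoder, but not on the channel noise.
\end{definition}

Both terms in \eqref{eq:defect} are nonnegative. A keyless scheme has defect zero
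if, given $\Omega$, the word $X^N$ is uniform on a coset of a linear code. It does
not matter how the words are assigned to messages. This covers nested linear codes,
and also any balanced hash function combined with a linear code. If $X^N$ is uniform
on a fraction $2^{-k}$ of a linear code, the defect is at most $k$. Finally, suppose
that $X^N$ is computed from independent uniform bits (message, key and local
randomness) by any number of XOR and NOT gates and $k$ AND gates. Fix the key and
one input of each AND gate. Taken in order, these conditions are affine and make
every wire affine. Hence the defect is at most $k+H(K)$.

Our main result, Theorem~\ref{thm:wiretap}, says that whenever
$C_s>(c_1-c_2)^+$, there is an $\varepsilon>0$ such that schemes of defect at most
$\varepsilon N$ achieve no rate above $C_s-\varepsilon$. Thus a keyless scheme that
approaches $C_s$ on such a channel needs a number of nonlinear gates proportional
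to $N$. This applies to a binary symmetric channel $\mathrm{BSC}(p)$ and an erasure
channel $\mathrm{BEC}(e)$, in either role, whenever $0<4p(1-p)<e<1$.
Theorem~\ref{thm:bcc} extends the dichotomy to the broadcast channel with
confidential messages. We prove that the gaps are positive but do not determine
their size.

The proof has two parts. In Sec.~\ref{sec:closer} we show that whatever a receiver
can decode from a linear codebook is essentially a function of a linear quotient
that it can also decode. This reduces the problem to nested linear codes. The tool
is the theorem of Gowers, Green, Manners and Tao \cite{ggmt} that settled Marton's
conjecture. In Sec.~\ref{sec:wiretap} we study the posterior bias of one code bit
given the other outputs. To approach $C_s$, this bias must concentrate on the few
values prescribed by an optimal $V$. An isoperimetric inequality shows that, for a
linear code, it can concentrate on so few values only if they belong to
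$\{-1,0,1\}$.

\section{Preliminaries on Linear Coding}\label{sec:prelim}

\subsection{Symmetric Channels}

A symmetric channel is equivalent to a mixture of binary symmetric channels, and we
use this form throughout. Thus $W_l$, $l=1,2$, draws a \emph{state}
$\theta\in[0,1]$ from a finitely supported law $w_l$, flips the input with
probability $(1-\theta)/2$, and outputs the state and the resulting bit. The
\emph{bias} of a bit $X$ is $\E(-1)^X$. For an input of bias $x$, the mutual
information across $W_l$ is
\[
i_l(x)=\sum_\theta w_l(\theta)\Big[h\Big(\frac{1-\theta x}2\Big)
-h\Big(\frac{1-\theta}2\Big)\Big],
\]
where $h$ is the binary entropy function. The function $i_l$ is even, with
$i_l(0)=c_l$, $i_l(\pm1)=0$ and
\begin{equation}\label{eq:second}
i_l''(x)=-\frac1{\ln2}\sum_\theta\frac{w_l(\theta)\,\theta^2}{1-\theta^2x^2}.
\end{equation}
Put $f=i_1-i_2$. For a continuous function $g$ on $[-1,1]$, let $\breve g$ be its
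lower convex envelope. It is continuous, equals $g$ at $\pm1$, and is affine near
each point where $\breve g<g$. If $g$ is even, so is $\breve g$, and
$\breve g(0)=\min g$. If $\zeta$ is the bias of $X$ given $V$, then
$I(V;Y)-I(V;Z)=f(\E\zeta)-\E f(\zeta)$. So, as in \cite{ou},
\begin{equation}\label{eq:cs}
C_s=\max_x\,[f(x)-\breve f(x)].
\end{equation}
In particular, $C_s=(c_1-c_2)^+$ if $f$ is convex or concave.

\subsection{Nested Linear Codes}\label{sec:nested}

For a linear code $\cC\subseteq\F_2^n$, let $nJ_l(\cC)$ be the mutual information
between a uniform codeword and its output through $W_l$. Every coset of $\cC$ gives
the same value. Put $\Delta(\cC)=J_1(\cC)-J_2(\cC)$. To a nested pair
$\cC_0\subseteq\cC_1$ we attach the vector
\begin{equation}\label{eq:q}
q(\cC_1,\cC_0)=(a_1,a_2,b_1,b_2),\qquad a_l=J_l(\cC_1),\quad b_l=J_l(\cC_0),
\end{equation}
and we define
\[
\Clin=\sup_n\ \max_{\cC_0\subseteq\cC_1\subseteq\F_2^n}
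[\Delta(\cC_1)-\Delta(\cC_0)].
\]

Affine encoders achieve every rate below $\Clin$ with strong secrecy, by a standard
argument. Regard a coset of $\cC_0$ in $\cC_1$ as an input letter of a new wiretap
channel, which sends a uniform word of that coset. For a uniform letter the two
mutual informations are $n(a_l-b_l)$. Map the message and the dummy bits to a string
of letters by a uniformly random affine map over $\F_2$. The resulting codewords are
uniform and pairwise independent, which suffices for the usual reliability and
leakage bounds; see, e.g., \cite{hayashi}. Together with the case $n=1$, this gives
\[
(c_1-c_2)^+\le\Clin\le C_s.
\]

\begin{remark}\label{rem:two}
The first inequality can be strict. Write
$1-h(\frac{1-x}2)=\sum_{k\ge1}p_kx^{2k}$, where $p_k>0$ and $\sum p_k=1$. Let $W_1$
have a single state $\theta\in(0,1)$, and let $W_2$ be the erasure channel of the
same capacity. The pair $\{00,11\}\subset\F_2^2$ gives
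$2\Clin\ge\sum p_k\theta^{4k}-(\sum p_k\theta^{2k})^2>0$.
\end{remark}

We need one well-known consequence of linearity, which is also the starting point
of \cite{rp24}. Send a uniform word $X$ of $\cC$ through fixed, independent
symmetric channels. Let $B$ be the bias of $X_j$ given all outputs other than the
$j$th. Adding a codeword $x$ to the output bits multiplies $B$ by $(-1)^{x_j}$. So
$(-1)^{X_j}B$ is a function of the states and flips alone, and it equals the value
that $B$ takes when the zero word is sent. Its mean and its second moment both equal
$\E B^2$. Therefore
\begin{equation}\label{eq:var}
\Var(B|X)=\E B^2-(\E B^2)^2\ \ge\ \E[B^2(1-B^2)].
\end{equation}

\subsection{Entropy of Sums}

Independent random variables $X,X',X''$ in $\F_2^N$ satisfy \cite{kv,madiman}
\begin{equation}\label{eq:sub}
H(X+X'+X'')-H(X+X')\le H(X+X'')-H(X).
\end{equation}
The Ruzsa distance is $d[X;X']=H(X+X')-\frac12H(X)-\frac12H(X')$, computed for
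independent copies. It obeys the triangle inequality \cite{tao}, and clearly
$H(X+X')-H(X)\le2d[X;X']$. Let $\sU_\cH$ denote a uniform element of a subspace
$\cH$, independent of all other variables.

\begin{theorem}[Gowers, Green, Manners and Tao \cite{ggmt}]\label{thm:pfr}
For any random variables $X,X'$ in $\F_2^N$ there is a subspace $\cH$ such that
$d[X;\sU_\cH]+d[X';\sU_\cH]\le11\,d[X;X']$.
\end{theorem}

\section{A Closer Look at Schemes with a Linear Codebook}\label{sec:closer}

In this section we show that schemes of small defect do little better than nested
linear codes. We write $X,Y,Z$ for whole blocks.

Fix a linear code $\cC\subseteq\F_2^N$ and a symmetric channel. Let $\Sigma$ consist
of the $N$ states and the coset of $\cC$ that contains the flip pattern. Let
$D\in\cC$ be the flip pattern minus a fixed representative of that coset. For any
input $X\in\cC$, the output $Y$ is equivalent to $(\Sigma,X+D)$, and $(\Sigma,D)$ is
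independent of $X$. Let $\bar X$ be uniform on $\cC$, with output $\bar Y$. Since
$\bar X+D$ is independent of $(\Sigma,D)$, every subcode $\cH$ satisfies
\begin{equation}\label{eq:worst}
H(X\bmod\cH\,|\,Y)\le H(D\bmod\cH\,|\,\Sigma)=H(\bar X\bmod\cH\,|\,\bar Y).
\end{equation}

The next lemma finds a subcode whose cosets can be decoded, and under which every
decodable message is nearly invariant. Passing to repeated sums by means of
\eqref{eq:sub} is a familiar device in inverse theorems for entropy; compare
\cite{hochman}.

\begin{lemma}\label{lem:quotient}
For each integer $r\ge1$ there is a random subcode $\cH\subseteq\cC$, drawn
independently of everything else, with the following properties. Expectations are
over $\cH$.
\begin{enumerate}
\item[(a)] $\E H(\bar X\bmod\cH\,|\,\bar Y)\le24N/r$.
\item[(b)] For every pair $(M,X)$ with $X\in\cC$, independent of the channel noise,
\[
\E H(X+\sU_\cH|M)-H(X|M)\le2^r\big[\dim\cC-H(X)+H(M|Y)\big]+22N/r .
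\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(\Sigma_i,D_i)$ be independent copies of $(\Sigma,D)$. The numbers
$h_k=H(D_1+\dots+D_k|\Sigma_1,\dots,\Sigma_k)$ are nondecreasing and lie in $[0,N]$.
So $h_{2k}-h_k\le N/r$ for some $k\in\{1,2,4,\dots,2^{r-1}\}$. For a value $\omega$
of $(\Sigma_1,\dots,\Sigma_k)$, let $D^\omega$ have the conditional law of
$D_1+\dots+D_k$. For independent $\omega,\omega'$ we have
\[
\E\,d[D^\omega;D^{\omega'}]=h_{2k}-h_k\le N/r .
\]
Let $\cH=\cH(\omega)$ minimize $d[D^\omega;\sU_\cH]$ among the subcodes of $\cC$.
Theorem~\ref{thm:pfr}, applied in the space $\cC$, and the triangle inequality give
\[
\E\,d[D^\omega;\sU_\cH]\le11N/r,\qquad \E\,d[D^{\omega'};\sU_\cH]\le12N/r .
\]

The subcode $\cH$ is independent of $\omega'$, and adding independent terms does not
lower entropy. Hence
\[
\E H(D\bmod\cH|\Sigma)\le\E H(D^{\omega'}\bmod\cH)
=\E[H(D^{\omega'}+\sU_\cH)-H(\sU_\cH)]\le24N/r .
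\]
By \eqref{eq:worst}, this proves (a).

For (b), note that $H(X+D|M,\Sigma)\le\dim\cC-I(M;Y)$ and $H(X|M)\ge H(X)-H(M)$.
Thus
\[
H(X+D|M,\Sigma)-H(X|M)\le\dim\cC-H(X)+H(M|Y).
\]
By repeated use of \eqref{eq:sub}, the difference $\E H(X+D^\omega|M)-H(X|M)$ is at
most $k$ times the left side. Finally, \eqref{eq:sub} with $D^\omega$ as its first
variable gives
\[
H(X+\sU_\cH|M)\le H(X+D^\omega+\sU_\cH|M)
\le H(X+D^\omega|M)+2d[D^\omega;\sU_\cH].
\]
Averaging over $\omega$ proves (b).
\end{proof}

We state the reduction in a form that also covers Sec.~\ref{sec:bcc}.

\begin{proposition}\label{prop:reduce}
Consider a sequence of schemes of defect at most $\delta N$, with $H(M)=O(N)$. Let
$T$ and $S$ be functions of $M$. Suppose that Receiver~1 decodes $M$ and Receiver~2
decodes $T$ with vanishing error probability, and that $I(S;Z|\Omega)=o(N)$. Then
for each fixed $r\ge1$ there are random nested pairs of linear codes whose vectors
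\eqref{eq:q} satisfy
\begin{align*}
H(T)/N&\le\E\min_l(c_l-a_l)+\eta,\\
H(M)/N&\le\E\big[\min_l(c_l-a_l)+a_1-b_1\big]+\eta,\\
H(S)/N&\le\E\big[(a_1-b_1)-(a_2-b_2)\big]+\eta .
\end{align*}
Here $\eta=O(2^r\delta+1/r)+o(1)$, with an absolute implied constant.
\end{proposition}

\begin{proof}
Write $\lesssim$ for an inequality that holds up to a term $\eta N$ of this form.
Choose $A$ within one bit of the infimum in \eqref{eq:defect}, and condition on
$(\Omega,K,A)$. After a translation, $A$ is a linear code $\cC$. Draw $\cH_1$ and
$\cH_2$ from Lemma~\ref{lem:quotient} for $W_1$ and $W_2$, and put
\[
\cC_0=\cH_1,\qquad \cC_1=\cH_1+\cH_2,\qquad L_i=X\bmod\cC_i,\qquad
k_i=\dim\cC-\dim\cC_i .
\]
Let $Q=(\Omega,K,A,\cH_1,\cH_2)$.

For any subspace $\cH$, the variables $X\bmod\cH$ and $X+\sU_\cH$ carry the same
information about $M$, and $H(X+\sU_\cH)\ge H(X)$. Therefore
\[
H(M|X\bmod\cH)\le H(M|X)+H(X+\sU_\cH|M)-H(X|M).
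\]
By Fano's inequality, $H(M|Y,Q)$ and $H(T|Z,Q)$ are $o(N)$, and hence so are
$H(M|X,Q)$ and $H(T|Y,Q)$. Lemma~\ref{lem:quotient}(b) and the bound on the defect
now give $H(M|L_0,Q)\lesssim0$. Apply the same lemma to $T$ for both channels, and
add the two bounds by \eqref{eq:sub}. Since $\sU_{\cH_1}+\sU_{\cH_2}$ is uniform on
$\cC_1$, this gives $H(T|L_1,Q)\lesssim0$.

Conditioning on $Q$ in place of $\Omega$ lowers the entropies of the messages, with
or without $Z$, by at most $H(K,A|\Omega)\le\delta N+1$. It follows that
\begin{equation}\label{eq:three}
H(T)\lesssim\E k_1,\qquad H(M)\lesssim\E k_0,\qquad
H(S)\lesssim H(S|Z,Q)\lesssim H(L_0|Z,Q)\le H(\bar L_0|\bar Z,Q).
\end{equation}
Bars refer to an input that is uniform on $\cC$, and the last step is
\eqref{eq:worst}.

Now fix a value of $Q$, and put
$\epsilon=H(\bar X\bmod\cH_1|\bar Y)+H(\bar X\bmod\cH_2|\bar Z)$. By
Lemma~\ref{lem:quotient}(a), $\E\epsilon\le48N/r$. We have
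$I(\bar L_1;\bar Y)\le N(c_1-a_1)$ and $I(\bar L_0;\bar Y|\bar L_1)=N(a_1-b_1)$, and
likewise for $\bar Z$. Consequently
\begin{gather*}
k_1\le N\min_l(c_l-a_l)+\epsilon,\qquad k_0-k_1\le N(a_1-b_1)+\epsilon,\\
H(\bar L_0|\bar Z)\le\epsilon+H(\bar L_0|\bar Z,\bar L_1)
=\epsilon+k_0-k_1-N(a_2-b_2).
\end{gather*}
Substituting these bounds into \eqref{eq:three} completes the proof.
\end{proof}

\section{Linear Coding for the Wiretap Channel}\label{sec:wiretap}

\begin{theorem}\label{thm:wiretap}
Let $W_1,W_2$ be binary-input symmetric channels with finite output alphabets.
\begin{enumerate}
\item[(i)] The supremum of the rates achievable with defect $o(N)$ is $\Clin$.
\item[(ii)] $\Clin=C_s$ if and only if $C_s=(c_1-c_2)^+$.
\item[(iii)] If $C_s>(c_1-c_2)^+$, there is an $\varepsilon>0$, depending only on the
channels, such that no rate above $C_s-\varepsilon$ is achievable with defect at
most $\varepsilon N$.
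\end{enumerate}
\end{theorem}

The main work is in part (ii). We prepare for it in the next three subsections.

\subsection{Interpolating Between the Receivers}

Let $\cC$ be a linear code of length $n$, and let $s\in[\frac12,1]$. Choose
$t\in[0,1]$ and $j\in\{1,\dots,n\}$ uniformly. Send each coordinate of a uniform
codeword, independently, through $W_1$ with probability $st$ or through $W_2$ with
probability $s(1-t)$, and erase it otherwise. The observer sees $t$, $j$ and these
choices. Let $B(\cC,s)$ be the bias of $X_j$ given the outputs of the other
coordinates. Let $J_l(\cC,s)$ be defined like $J_l(\cC)$, with each output of $W_l$
erased with probability $1-s$.

The identity in the next lemma is a continuous form of the telescoping argument of
\cite{ck}, and an instance of the area theorem of \cite{mmru}.

\begin{lemma}\label{lem:interp}
We have $0\le J_l(\cC)-J_l(\cC,s)\le1-s$. There is a number $\rho(\cC,s)\ge0$ such
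that, with $B=B(\cC,s)$,
\begin{equation}\label{eq:interp}
J_l(\cC,s)=s\,\E i_l(B)+\rho(\cC,s)\qquad\text{for both }l=1,2 .
\end{equation}
If $c_1,c_2>0$, then $\rho(\cC,s)\ge\kappa\,\E[B^2(1-B^2)]$, where $\kappa>0$ depends
only on the channels.
\end{lemma}

\begin{proof}
Let $nJ(u_1,u_2)$ be the mutual information when each coordinate uses $W_l$ with
probability $u_l$ and is otherwise erased. Let $B_u$ be the corresponding bias of a
random coordinate given the other outputs. Give each coordinate its own
probabilities, and use the chain rule with that coordinate last. This shows that
$\partial J/\partial u_l=\E i_l(B_u)\in[0,1]$, which proves the first claim.
Integrating from $(0,s)$ to $(s,0)$ gives $J_1(\cC,s)-J_2(\cC,s)=s\,\E f(B)$. So
\eqref{eq:interp} defines the same number $\rho$ for both values of $l$.

Let $B^{[l]}$ be the bias of $X_j$ given only those other coordinates that used
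$W_l$. Integrating along the $l$th axis gives $J_l(\cC,s)=s\,\E i_l(B^{[l]})$. By
\eqref{eq:second}, $i_l''\le-\kappa_l$, where $\kappa_l=|i_l''(0)|$ is positive if
$c_l>0$. Since $B^{[l]}$ is a conditional expectation of $B$,
\[
\rho\ge\tfrac12s\kappa_l\,\E(B-B^{[l]})^2\ge0 .
\]
Now condition on $t$, $j$, the choices of channels, and the codeword. The outputs of
$W_1$ are then independent of those of $W_2$, and $B^{[l]}$ depends only on the $l$th
group. By the Efron--Stein inequality for these two groups, the mean conditional
variance of $B$ is at most $\E(B-B^{[1]})^2+\E(B-B^{[2]})^2$. The last claim follows
from \eqref{eq:var}.
\end{proof}

Since $|f|\le1$, the lemma implies
\begin{equation}\label{eq:lip}
|\Delta(\cC)-\E f(B(\cC,s))|\le2(1-s).
\end{equation}
Next let $\cC_0\subseteq\cC_1$. Run the experiment for $\cC_1$, and let $\zeta$ be the
bias of $X_j$ when the observer is also told the coset of $\cC_0$. Then
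$\E[\zeta|B(\cC_1,s)]=B(\cC_1,s)$, and $|\zeta|$ has the law of $|B(\cC_0,s)|$. By
Jensen's inequality, every even continuous $g$ satisfies
\begin{equation}\label{eq:jensen}
\E g(B(\cC_0,s))\ge\E\breve g(B(\cC_1,s)).
\end{equation}

\subsection{Rigidity of the Posterior Bias}

We use a version of the Margulis--Talagrand inequality \cite{talagrand}. The proof
follows the random restriction method of Eldan, Kindler, Lifshitz and Minzer
\cite{eklm}. A \emph{line} in a product space is obtained by fixing all coordinates
but one. Let $o_k(g)$ be the maximum minus the minimum of $g$ on the line in
direction $k$ through a given point.

\begin{lemma}\label{lem:iso}
Consider a finite product of finite probability spaces, in each of which every atom
has mass at least $p_0$. Let $g$ take values in $[-1,1]$, and let the set $\cF$ meet
every line on which $g$ is not constant. Then
\[
\Var g\le\frac2{p_0}\,\E\Big[1_\cF\Big(\sum_ko_k(g)^2\Big)^{1/2}\Big].
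\]
\end{lemma}

\begin{proof}
Denote the expectation on the right by $\mathcal E$. Let $g=\sum_Ig_I$ be the
orthogonal (Hoeffding) decomposition, indexed by sets of coordinates. The function
$o_k(g)$ is constant on each line in direction $k$, so
\[
\|g_{\{k\}}\|_2\le\E\,o_k(g)\le p_0^{-1}\E[1_\cF\,o_k(g)].
\]
Since $\sum_k\|g_{\{k\}}\|_2^2\le1$, Minkowski's inequality gives
\[
\sum_k\|g_{\{k\}}\|_2^2\le\Big(\sum_k\|g_{\{k\}}\|_2^2\Big)^{1/2}
\le p_0^{-1}\mathcal E .
\]
Leave each coordinate free with probability $p$, fix the others at random values,
and apply this bound to the restricted function. The component $g_I$ contributes to
the left side when exactly one element of $I$ is free. Averaging, with Jensen's
inequality on the right, we obtain
\[
\sum_{I\ne\emptyset}|I|\,p(1-p)^{|I|-1}\|g_I\|_2^2\le p_0^{-1}\sqrt p\,\mathcal E .
\]
Divide by $p$ and integrate over $0<p<1$.
\end{proof}

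Let
\[
\Theta=\{\pm\theta:\ \theta<1,\ w_1(\theta)+w_2(\theta)>0\}.
\]
Call a sequence of random variables $B_\ell\in[-1,1]$ \emph{asymptotically flat} if
$\E[B_\ell^2(1-B_\ell^2)]\to0$. Equivalently, their laws concentrate on
$\{-1,0,1\}$.

\begin{proposition}\label{prop:rigid}
Let $\psi\ge0$ be an even continuous function on $[-1,1]$ with fewer than $|\Theta|$
zeros in $(-1,1)$. Let $\cC^\ell$ be linear codes of arbitrary lengths such that
\begin{equation}\label{eq:hyp}
\E\psi(B(\cC^\ell,s))\le\eta_\ell+K_0(1-s)\qquad\text{for all }s\in[\tfrac12,1],
\end{equation}
where $\eta_\ell\to0$ and $K_0\ge0$ is a constant. Then there are $s_\ell\to1$ for
which $B(\cC^\ell,s_\ell)$ is asymptotically flat.
\end{proposition}

\begin{proof}
Let $\Gamma$ be the zero set of $\psi$. It is finite and symmetric, and it is
nonempty by \eqref{eq:hyp}. Fix $t_0\in(0,\frac12)$. Constants $K_1,K_2,\dots$ depend
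only on $t_0$, $\psi$ and the channels. Write $B=B(\cC,s)$ for an arbitrary linear
code $\cC$.

\emph{Step 1: the bias along a line.}
Let $\cP$ consist of $t$, $j$, the set of erased coordinates, and the set of
coordinates received in state $1$. Call the remaining coordinates other than $j$
\emph{active}. Record the output of an active coordinate as $z=(-1)^y\theta$, where
$y$ is the received bit. Condition on $\cP$, with $t\in[t_0,1-t_0]$, and suppose that
the zero word is sent. The active outputs are then independent. Each of them takes
every value in $\Theta$ with probability at least some $p_0>0$ that depends only on
$t_0$ and the channels. Thus $B$ is a function on a product space as in
Lemma~\ref{lem:iso}.

On a line in direction $k$, Bayes' rule gives
\begin{equation}\label{eq:line}
B=\frac{\pi(1+z)u+(1-\pi)(1-z)v}{\pi(1+z)+(1-\pi)(1-z)},\qquad z\in\Theta .
\end{equation}
Here $\pi$ is the posterior probability of $X_k=0$ given the fixed outputs, and $u,v$
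are the biases of $X_j$ given these outputs and $X_k=0,1$, respectively. If
$\pi\in\{0,1\}$ or $u=v$, then \eqref{eq:line} is constant. Otherwise it takes
$|\Theta|$ distinct values in $(-1,1)$, and these cannot all lie in $\Gamma$.

Since $|z|<1$, the expression \eqref{eq:line} is continuous in $(\pi,u,v)$ on the
compact set $[0,1]\times[-1,1]^2$. Hence every sufficiently small $\epsilon>0$ has the
following property: if all values on a line are within $\epsilon$ of $\Gamma$, then
they are within $\epsilon$ of a single point of $\Gamma$. Indeed, otherwise a limit of
lines would be nonconstant with all its values in $\Gamma$.

Fix such an $\epsilon$ for which the closed $\epsilon$-neighborhoods of the points of
$\Gamma$ are disjoint. Let $\Pi:[-1,1]\to[-1,1]$ be a Lipschitz function that maps each
of these neighborhoods to its center. The set $\cF=\{\dist(B,\Gamma)>\epsilon\}$ meets
every line on which $\Pi(B)$ is not constant. Moreover,
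\[
1_\cF\le K_1\psi(B),\qquad o_k(\Pi(B))\le K_1o_k(B),\qquad
|B-\Pi(B)|\le K_1\dist(B,\Gamma).
\]
Given $\cP$, we have $\Var B\le2\Var\Pi(B)+2\E(B-\Pi(B))^2$. Apply \eqref{eq:var} on
the left and Lemma~\ref{lem:iso} on the right. Then average over $\cP$ and use the
Cauchy--Schwarz inequality. This gives
\begin{equation}\label{eq:flat}
\E[B^2(1-B^2)]\le2t_0+K_2\,\E\dist(B,\Gamma)^2+K_2\sqrt{\E\psi(B)\cdot\mathcal I},
\end{equation}
where
\[
\mathcal I=\E\Big[1_{\{t_0\le t\le1-t_0\}}\sum_{k\text{ active}}o_k(B)^2\Big].
\]
The term $2t_0$ accounts for the other values of $t$. All quantities in
\eqref{eq:flat} are the same for the zero word and for a uniform codeword, because
changing the codeword affects $B$ only by a sign.

\emph{Step 2: the total influence.}
Let $\chi(s)=\E B(\cC,s)^2$. This is a polynomial in $s$. Let $B^{(k)}$ be the bias
computed with coordinate $k$ erased as well. The second moment of $B$ is affine in the
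erasure probability of each single coordinate, so
\[
s\chi'(s)=\E\sum_{k\ne j}\big[B^2-(B^{(k)})^2\big]=\E\sum_{k\ne j}(B-B^{(k)})^2 .
\]
In particular, $\chi'\ge0$. Condition on $\cP$, the codeword, and all outputs other
than the $k$th. Then $B^{(k)}$ is fixed. If $k$ is active and $t\in[t_0,1-t_0]$, the
largest and the smallest value of $B$ on the line each have probability at least
$p_0$. So the conditional mean of $(B-B^{(k)})^2$ is at least $p_0\,o_k(B)^2/2$.
Therefore
\begin{equation}\label{eq:infl}
\mathcal I\le2\chi'(s)/p_0 .
\end{equation}

\emph{Step 3: the choice of $s$.}
We may assume that $0<\eta_\ell\le\frac14$. Over the interval
$1-\sqrt{\eta_\ell}\le s\le1-\eta_\ell$, the integral of $\chi'$ is at most $1$, while
that of $1/(1-s)$ is $\frac12\ln(1/\eta_\ell)$. So for the code $\cC^\ell$ this
interval contains a point $s_\ell$ with
\[
(1-s_\ell)\chi'(s_\ell)\le\frac2{\ln(1/\eta_\ell)}.
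\]
At this point \eqref{eq:hyp} gives $\E\psi(B)\le(K_0+1)(1-s_\ell)$. Hence
$\E\psi(B)\to0$, which implies $\E\dist(B,\Gamma)^2\to0$. By \eqref{eq:infl}, also
$\E\psi(B)\cdot\mathcal I\to0$. The upper limit of the left side of \eqref{eq:flat} is
therefore at most $2t_0$. The points $s_\ell$ do not depend on $t_0$, so we may let
$t_0\to0$.
\end{proof}

\subsection{Counting the Optimal Biases}

The next lemma supplies the bound on the number of zeros in
Proposition~\ref{prop:rigid}. It needs no genericity assumption on the channels.

\begin{lemma}\label{lem:count}
Suppose that $f$ is neither convex nor concave. Let $\lambda\ne0$, and let $g$ be a
continuous convex function on $[-1,1]$ that is affine near each maximizer of
$\lambda f-g$ lying in $(-1,1)$. Then there are fewer than $|\Theta|$ such maximizers.
\end{lemma}

\begin{proof}
Let $\mu=w_1-w_2$, and let $m$ be the number of states $\theta>0$ with
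$\mu(\theta)\ne0$. Clearing the denominators in \eqref{eq:second} turns $f''$ into a
nonzero polynomial of degree at most $2(m-1)$. Since $f''$ changes sign, $m\ge2$.

Near a maximizer, $\lambda f-g$ is analytic and nonconstant. So the maximum is strict,
and $\lambda f''<0$ in a punctured neighborhood. Between two maximizers, $\lambda f-g$
cannot be concave, since it would then be constant. Hence $\lambda f''>0$ somewhere
between them, and $f''$ has at least two zeros there. It follows that there are at most
$m$ maximizers in $(-1,1)$.

It remains to show that $m<|\Theta|$. If $\mu(1)=0$, then $|\Theta|\ge2m$. If
$\mu(1)\ne0$, then $|\Theta|\ge2m-2$, which suffices for $m\ge3$. Finally, let $m=2$,
the two states being $1$ and some $\theta\in(0,1)$. If $\mu(0)=0$, then
$\mu(\theta)=-\mu(1)$, and $f''$ is a multiple of the positive function
$1/(1-x^2)-\theta^2/(1-\theta^2x^2)$. This contradicts the assumption on $f$. So
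$0\in\Theta$, and $|\Theta|\ge3$.
\end{proof}

\begin{lemma}\label{lem:min}
If $\inf_\cC\Delta(\cC)\le\min f$, where $\cC$ runs over all linear codes, then
$\min f=\min\{f(0),0\}$.
\end{lemma}

\begin{proof}
This is clear if $f$ is convex or concave. Otherwise put $\psi=f-\min f$. By
Lemma~\ref{lem:count} with $\lambda=-1$ and $g=0$, it has fewer than $|\Theta|$ zeros in
$(-1,1)$. By \eqref{eq:lip}, a minimizing sequence of codes satisfies \eqref{eq:hyp}.
Proposition~\ref{prop:rigid} gives asymptotically flat variables $B_\ell$ with
$\E\psi(B_\ell)\to0$. So $\psi$ vanishes at $0$ or at $\pm1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wiretap}}

We begin with (ii). The ``if'' part was shown in Sec.~\ref{sec:nested}. Suppose that
$\Clin=C_s>(c_1-c_2)^+$. Then $f$ is neither convex nor concave. Take nested pairs with
\begin{equation}\label{eq:near}
\Delta(\cC_1^\ell)-\Delta(\cC_0^\ell)\ge C_s-\eta_\ell,\qquad\eta_\ell\to0 .
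\end{equation}
Put $\psi=C_s-(f-\breve f)$, which is nonnegative by \eqref{eq:cs}. At each zero of
$\psi$ we have $\breve f<f$, so $\breve f$ is affine nearby. By Lemma~\ref{lem:count},
$\psi$ has fewer than $|\Theta|$ zeros in $(-1,1)$. By \eqref{eq:lip} and
\eqref{eq:jensen},
\[
\E\psi(B(\cC_1^\ell,s))\le\eta_\ell+4(1-s).
\]
Proposition~\ref{prop:rigid} gives $s_\ell\to1$ for which $B(\cC_1^\ell,s_\ell)$ is
asymptotically flat. Since $\psi(\pm1)=C_s>0$, these variables tend to $0$ in
probability, and $\psi(0)=0$. Thus
\[
C_s=f(0)-\min f,
\]
and $\Delta(\cC_1^\ell)\to f(0)$ by \eqref{eq:lip}. Now \eqref{eq:near} gives
$\limsup\Delta(\cC_0^\ell)\le\min f$. By Lemma~\ref{lem:min},
$C_s=f(0)-\min\{f(0),0\}=(c_1-c_2)^+$. This contradiction proves (ii).

Next apply Proposition~\ref{prop:reduce} with $S=M$ and $T$ constant. It shows that a
rate achievable with defect at most $\delta N$ is at most $\Clin+O(2^r\delta+1/r)$.
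Letting $\delta\to0$ and then $r\to\infty$ proves the converse in (i). The direct part
is in Sec.~\ref{sec:nested}. In the setting of (iii) we have $\Clin<C_s$ by (ii), so it
suffices to choose $r$ large and then $\varepsilon$ small. \qed

\begin{corollary}\label{cor:bscbec}
Let one of $W_1,W_2$ be $\mathrm{BSC}(p)$ and the other $\mathrm{BEC}(e)$, with
$0<4p(1-p)<e<1$. Then $\Clin<C_s$.
\end{corollary}

\begin{proof}
By \eqref{eq:second}, $f''$ has opposite signs at $0$ and near $1$. So $f$ is not
convex, and $C_s>0$. If $W_2$ is the erasure channel, then $f<0$ near $1$, because only
$i_2$ has infinite slope there. Hence $C_s\ge f(0)-\min f>f(0)$. If $W_1$ is the erasure
channel, then $f''(0)>0$. Since $\breve f\le0$, we get $C_s\ge\max f>f(0)$. In both
cases $C_s>(c_1-c_2)^+$.
\end{proof}

\begin{remark}
On asymmetric binary-input channels, linear codes are commonly used with a dither: a
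public uniform word, independent of the codeword, is added before transmission. This
replaces $W_l$ by a symmetric channel whose capacity is the symmetric capacity
$I(W_l)$, and it does not increase the secrecy capacity. Apply
Theorem~\ref{thm:wiretap} to the new pair. It follows that, on any pair of binary-input
discrete memoryless channels, dithered linear codes achieve $C_s$ if and only if
$C_s=(I(W_1)-I(W_2))^+$.
\end{remark}

\section{Linear Coding for the Broadcast Channel with Confidential Messages}
\label{sec:bcc}

\subsection{The Model}

The message now has three independent uniform parts. A common part $T$ of rate $R_0$ is
decoded by both receivers. A private part of rate $R_1$ and a secret part $S$ of rate
$R_s$ are decoded by Receiver~1, and $I(S;Z^N|\Omega)=o(N)$. Schemes and their defect
are defined as before.

\begin{theorem}[Csisz\'ar and K\"orner \cite{ck}]\label{thm:region}
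Without a key, the capacity region consists of the nonnegative triples that satisfy,
for some chain $U\to V\to X\to(Y,Z)$,
\begin{align*}
R_0&\le\min\{I(U;Y),I(U;Z)\},\\
R_0+R_1+R_s&\le I(V;Y|U)+\min\{I(U;Y),I(U;Z)\},\\
R_s&\le I(V;Y|U)-I(V;Z|U).
\end{align*}
\end{theorem}

When $R_s=0$, the third condition can be dropped, by superposition coding \cite{km}.
For $\alpha,\beta,\gamma\ge0$, consider the weighted sum
\[
\Lambda=\alpha R_0+\beta(R_0+R_1+R_s)+\gamma R_s,
\]
and let $\Lambda^*$ be its maximum over the capacity region. These maxima determine the
region, because it is convex and rate can be moved from $R_0$ or $R_s$ to $R_1$.

Random affine codes achieve two obvious points. The first has $R_0=\min\{c_1,c_2\}$ and
no other message. The second has $R_0=0$, $R_s=(c_1-c_2)^+$ and $R_1=c_1-R_s$, with the
private message serving as the dummy bits. The best value of $\Lambda$ under time
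sharing between these points is
\[
\Lts=\max\big\{(\alpha+\beta)\min\{c_1,c_2\},\ \beta c_1+\gamma(c_1-c_2)^+\big\}.
\]

\subsection{Linear Coding and the Csisz\'ar--K\"orner Region}

\begin{theorem}\label{thm:bcc}
Let $W_1,W_2$ be binary-input symmetric channels with finite output alphabets, and let
$\alpha,\beta,\gamma\ge0$. If $\Lambda^*=\Lts$, then affine encoders approach
$\Lambda^*$. If $\Lambda^*>\Lts$, there is an $\varepsilon>0$ such that every triple
achievable with defect at most $\varepsilon N$ satisfies
$\Lambda\le\Lambda^*-\varepsilon$.
\end{theorem}

In particular, linear codes achieve the entire region only when time sharing does.

\begin{proof}
The first claim was just explained. Assume that $\Lambda^*>\Lts$. Then $c_1,c_2>0$,
since otherwise $R_0=0$ and $\Lambda^*\le(\beta+\gamma)c_1=\Lts$. For
$q=(a_1,a_2,b_1,b_2)$ put
\[
\Phi(q)=(\alpha+\beta)\min_l(c_l-a_l)+\beta(a_1-b_1)
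+\gamma\big[(a_1-b_1)-(a_2-b_2)\big].
\]
By Proposition~\ref{prop:reduce}, it suffices to show that the supremum of
$\Phi(q(\cC_1,\cC_0))$ over nested pairs is less than $\Lambda^*$. Suppose instead that
$\Phi(q(\cC_1^\ell,\cC_0^\ell))\ge\Lambda^*-\eta_\ell$, where $\eta_\ell\to0$.

\emph{Step 1: passing to single letters.}
Let $\cQ$ be the closure of the set of vectors
$(\E i_1(\xi),\E i_2(\xi),\E i_1(\zeta),\E i_2(\zeta))$, where $\xi,\zeta$ take finitely
many values in $[-1,1]$ and $\E[\zeta|\xi]=\xi$. This set is compact and convex.

We claim that $\Phi\le\Lambda^*$ on $\cQ$. Multiply $(\xi,\zeta)$ by a random sign, put
$U=\xi$ and $V=(\xi,\zeta)$, and let $X$ have bias $\zeta$ given $V$. Then
$I(U;Y)=c_1-a_1$ and $I(V;Y|U)=a_1-b_1$, and likewise for $Z$. If the bracket multiplying
$\gamma$ is nonnegative, the triple with equality throughout Theorem~\ref{thm:region}
has $\Lambda=\Phi$. Otherwise the triple with $R_s=0$ and equality in the first two
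conditions has $\Lambda\ge\Phi$. This proves the claim.

Write $B_i=B(\cC_i^\ell,s)$ and
$\hat q=(\E i_1(B_1),\E i_2(B_1),\E i_1(B_0),\E i_2(B_0))$. The coupling used for
\eqref{eq:jensen} shows that $\hat q\in\cQ$. Adding $\rho$ to both $a_1$ and $a_2$ lowers
$\Phi$ by $\alpha\rho$. Adding it to both $b_1$ and $b_2$ lowers $\Phi$ by $\beta\rho$.
Since $\Phi$ is Lipschitz, Lemma~\ref{lem:interp} gives a constant $K_0$ such that
\begin{equation}\label{eq:loss}
[\Lambda^*-\Phi(\hat q)]+\alpha\rho(\cC_1^\ell,s)+\beta\rho(\cC_0^\ell,s)
\le\eta_\ell+K_0(1-s).
\end{equation}
All three terms on the left are nonnegative. In particular,
$\max_\cQ\Phi=\Lambda^*$. With $G=\beta i_1+\gamma f$, we have
\begin{equation}\label{eq:phi}
\Phi(\hat q)=(\alpha+\beta)\min_l\big(c_l-\E i_l(B_1)\big)+\E G(B_1)-\E G(B_0).
\end{equation}

\emph{Step 2: $B_1$ is asymptotically flat for some $s_\ell\to1$.}
If $\alpha>0$, this follows from \eqref{eq:loss} and Lemma~\ref{lem:interp}, with
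$s_\ell=1$.

Let $\alpha=0$. Then $\Lts<\Lambda^*\le\beta c_1+\gamma C_s$. So $\gamma>0$, and $f$ is
neither convex nor concave. By the minimax theorem, there are $\nu_1,\nu_2\ge0$ with
$\nu_1+\nu_2=\beta$ such that replacing $\beta\min_l(c_l-a_l)$ by the upper bound
$\sum_l\nu_l(c_l-a_l)$ does not change $\max_\cQ\Phi$. Since
$G-\nu_1i_1-\nu_2i_2=(\gamma+\nu_2)f$, this means that
\[
\Lambda^*=\nu_1c_1+\nu_2c_2+\max\Psi,\qquad\text{where }\ 
\Psi=(\gamma+\nu_2)f-\breve G .
\]
Put $\psi=\max\Psi-\Psi$. By \eqref{eq:phi} and \eqref{eq:jensen},
$\E\psi(B_1)\le\Lambda^*-\Phi(\hat q)$. Thus \eqref{eq:loss} implies \eqref{eq:hyp}.

At a point of $(-1,1)$ where $\breve G=G$, we have $\Psi=-\nu_1i_1-\nu_2i_2$. If
$\beta>0$, this is less than $\Psi(1)=0$. If $\beta=0$, it is zero, while
$\max\Psi=\Lambda^*>0$. So no such point maximizes $\Psi$, and $\breve G$ is affine near
every maximizer in $(-1,1)$. Lemma~\ref{lem:count} and Proposition~\ref{prop:rigid} now
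give the required $s_\ell$.

\emph{Step 3: $B_1$ tends to zero.}
From now on $s=s_\ell$. Pass to a subsequence along which the law of $|B_1|$ tends to a
law with mass $p$ at $0$ and mass $1-p$ at $1$. By \eqref{eq:loss}, \eqref{eq:phi} and
\eqref{eq:jensen},
\[
\Lambda^*\le(1-p)(\alpha+\beta)\min\{c_1,c_2\}+p\,[G(0)-\min G].
\]
The coefficient of $1-p$ is at most $\Lts<\Lambda^*$. The coefficient of $p$ is a value
of $\Phi$ on $\cQ$, attained with $\xi=0$, so it is at most $\Lambda^*$. Hence $p=1$ and
$\Lambda^*=G(0)-\min G$. Returning to \eqref{eq:phi}, we obtain $\E G(B_0)\to\min G$.
Also $\Lambda^*>\Lts\ge\max\{0,G(0)\}$, so
\begin{equation}\label{eq:strict}
\min G<\min\{G(0),0\}.
\end{equation}

\emph{Step 4: the contradiction.}
If $\beta>0$, then $B_0$ is asymptotically flat by \eqref{eq:loss} and
Lemma~\ref{lem:interp}. So $\liminf\E G(B_0)\ge\min\{G(0),0\}$, contrary to
\eqref{eq:strict}. If $\beta=0$, then $G=\gamma f$, and $\gamma>0$ by \eqref{eq:strict}.
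By \eqref{eq:lip}, $\Delta(\cC_0^\ell)\to\min f$. Lemma~\ref{lem:min} again contradicts
\eqref{eq:strict}.
\end{proof}

\section{Conclusion}

For binary-input symmetric channels with finite outputs, we have determined exactly when
linear codebooks attain the secrecy capacity, and when they attain a given weighted sum
over the Csisz\'ar--K\"orner region. They do so only when the auxiliary variables give no
gain over time sharing with uniform inputs. In every other case, a scheme with a key of
vanishing rate must have nonlinearity proportional to the block length, as supplied by
the shaping and prefixing stages of \cite{gb}.

The argument uses compactness and gives no useful numerical value for the gap. Finding
$\Clin$ for the pairs in Corollary~\ref{cor:bscbec} would be of interest, since by
Remark~\ref{rem:two} it can lie strictly between $(c_1-c_2)^+$ and $C_s$. Our proof also
does not cover continuous outputs, or asymmetric channels used with a fixed coset and no
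dither.

\end{document}
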